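# The Accuracy of Additive Heuristics for Consensus Maximisation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree search solves maximum consensus exactly, guided by a heuristic that bounds the number of outliers from below. The heuristic of Chin et al. counts disjoint infeasible groups of data, each certifying one outlier. We ask how much of the true count can be certified when each group may contain up to $m$ outliers. Fix the number $p\ge2$ of parameters. For convex inlier regions of bounded algebraic complexity, as in linear regression, triangulation and homography fitting, we show that the best grouping has relative error $O(m^{-1/2-1/(2p)})$, whatever the number of data. We prove a matching lower bound for linear regression. For arbitrary convex inlier regions we obtain $O(m^{-1/2-1/(2p+2)}\sqrt{\log m})$. The upper bounds show that good groupings exist, but do not give a fast way to find them.

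## 1. Introduction

Maximum consensus fits a model by rejecting as few measurements as possible. Let the data be indexed by $\mathcal X=\{1,\dots,N\}$, with residuals $r_i(\theta)$, parameters $\theta\in\mathbb R^p$ and threshold $\epsilon$. The number of outliers in a subset $\mathcal Y\subseteq\mathcal X$ is

$$h^*(\mathcal Y)=\min_\theta\,\bigl|\{i\in\mathcal Y: r_i(\theta)>\epsilon\}\bigr|. \tag{1}$$

Chin et al. [6] compute $h^*(\mathcal X)$ by A* search and identify the tightness of the heuristic as the key to further progress. Their heuristic $h_{ins}$ extracts disjoint infeasible bases and counts them. It is admissible because disjoint groups cannot share an outlier.

The same reasoning applies to larger groups. One may divide the data into groups with at most $m$ outliers each, solve each by a search of depth $m$, and add the answers. Let $h_m$ be the largest total obtainable in this way. Then $h_{ins}\le h_1\le h_2\le\dots\le h^*$. *How quickly does this sequence approach $h^*$?*

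Throughout, $p\ge 2$ is fixed and

$$\alpha=\frac12+\frac1{2p}. \tag{2}$$

For convex inlier regions of bounded algebraic complexity we prove $h_m\ge(1-O(m^{-\alpha}))h^*$, with no dependence on $N$. For linear regression we construct instances with arbitrarily many outliers on which $h_m\le(1-\Omega(m^{-\alpha}))h^*$. The worst-case error for this class is thus determined up to a constant factor.

### 1.1. Related work

Cai et al. [5] accelerated the search of [6] by avoiding redundant paths and pruning branches. In general heuristic search, sums over disjoint subproblems are known as additive pattern databases [9], and their weighted form as cost partitioning [14]. Helmert and Mattmüller [13] studied the asymptotic accuracy of heuristics in planning. We are not aware of such an analysis for maximum consensus.

Random sampling is the standard way to approximate the outlier count [2]. A random sample containing about $m$ outliers can have relative error of order $m^{-1/2}$, which both of our upper bounds improve.

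Matoušek's discrepancy theorem [19] halves the data with error $O(N^{1-\alpha})$. Lopez and Soberón [15] recently used discrepancy in this way for Tverberg partitions with tolerance. An error measured in $N$ says little when outliers are few, and size-sensitive refinements [8] still depend on $N$. We replace $N$ by $h^*$ through an analogue of Haussler's packing lemma [12] that needs only convexity.

Discrepancy lower bounds [1] do not settle our question. We need a loss in one direction only, and it must exceed the irregularity of the undivided data. Our argument uses an $L_1$ estimate. Since lattices have very small $L_1$ discrepancy for halfplanes [4], we work with a random subset of a lattice.

## 2. Background

### 2.1. Problems covered

The parameters range over a nonempty convex set $\Theta\subseteq\mathbb R^p$. We assume that every *inlier region* $K_i=\{\theta\in\Theta:r_i(\theta)\le\epsilon\}$ is convex, which holds for pseudoconvex residuals. We say that $\theta$ *violates* $i$ if $\theta\notin K_i$.

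**Definition 1 (Degree)** A problem has degree $q$ if each $K_i$ is cut out of $\Theta$ by at most $q$ polynomial inequalities of degree at most $q$.

Linear regression, triangulation and homography fitting, with the scale of the homography fixed by a linear constraint, all have degree 2. Implied constants, and those written $C$ or $c$, depend only on $p$ and, where relevant, $q$.

**Definition 2 (Additive heuristic)** $h_m(\mathcal X)$ is the maximum of $\sum_j h^*(\mathcal Y_j)$ over disjoint groups $\mathcal Y_j\subseteq\mathcal X$ with $h^*(\mathcal Y_j)\le m$.

**Definition 3 (Cost partition)** For weights $w\ge0$ on the data, let $h^*(w)$ be the least total weight violated by any $\theta$. A cost partition is a finite list $w^1,w^2,\dots\ge0$ with $\sum_jw^j_i\le1$ for every $i$. Its value is $\sum_jh^*(w^j)$.

Evaluating every term at an optimal $\theta$ shows that both values are at most $h^*(\mathcal X)$.

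### 2.2. Set systems

We use four published results.

**Property 1 (Skew set pairs [10])** Let $(B_j,V_j)$ be a sequence of pairs of disjoint sets with $|B_j|\le p$ and $|V_j|\le t$. If $V_j\cap B_l\neq\emptyset$ whenever $j<l$, there are at most $\binom{t+p}{p}$ pairs.

**Property 2 (Partial colouring [17])** Let $x\in[-1,1]^n$, $v_j\in\mathbb R^n$ and $c_j\ge0$, with $\sum_j\exp(-c_j^2/16)\le n/16$. Then some $x'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle x'-x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

**Property 3 (Rounding [19, 16])** Suppose a set system on $n$ elements has $O(j^p)$ traces on every subset of size $j$. Then any $x\in[-1,1]^n$ can be rounded to a vector in $\{\pm1\}^n$ so that the sum over each set changes by $O(n^{1-\alpha})$.

The violation sets of a problem of degree $q$ satisfy this hypothesis, by the bound on sign patterns of polynomials [20].

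**Property 4 (Sauer's lemma [22])** If a family of subsets of an $n$-set shatters no set larger than $d$, where $0<d\le n$, it has at most $(en/d)^d$ members.

## 3. Dividing the outliers

Write $k=h^*(\mathcal X)$. An *outlier set* is an inclusion-minimal set of the form $\{i:\theta\notin K_i\}$. Every outlier set $\mathcal O$ has at least $k$ elements, and $h^*(\mathcal Y)=\min_{\mathcal O}|\mathcal O\cap\mathcal Y|$.

### 3.1. Counting outlier sets

For each outlier set $\mathcal O$, choose a point $\theta_{\mathcal O}$ violating exactly $\mathcal O$. In Lemmas 1 and 2 we replace $\Theta$ by the convex hull of these points, and $K_i$ by $\operatorname{conv}\{\theta_{\mathcal O}:i\notin\mathcal O\}$. This shrinks the regions to compact sets and leaves the outlier sets unchanged.

For feasible $\mathcal Y$, let $z(\mathcal Y)$ be the lexicographically smallest point of $\Theta\cap\bigcap_{i\in\mathcal Y}K_i$. The smaller points of $\Theta$ form a convex set. Helly's theorem therefore gives a *basis* $B\subseteq\mathcal Y$ with $|B|\le p$ and $z(B)=z(\mathcal Y)$. The next lemma is a form of the familiar bound on low-level bases [18].

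**Lemma 1** For any $\mathcal R\subseteq\mathcal X$, at most $\binom{t+p}{p}$ distinct points $z(\mathcal Y)$ with $\mathcal Y\subseteq\mathcal R$ violate at most $t$ data of $\mathcal R$. In particular, at most $\binom{t+p}{p}$ outlier sets have size at most $t$.

*Proof* List the points in increasing order. Pair a basis of each point with the data of $\mathcal R$ that the point violates. Each point violates a member of every later basis, so Property 1 applies. For the second claim, minimality implies that $z(\mathcal X\setminus\mathcal O)$ violates exactly $\mathcal O$. ■

### 3.2. Packing near-optimal solutions

The distance between two sets is the size of their symmetric difference.

**Lemma 2** Let $1\le s\le k$. A family of outlier sets of size at most $k+s$, at pairwise distance greater than $(16p+2)s$, has $O((k/s)^p)$ members.

*Proof* Include each datum in $\mathcal R$ independently with probability $1/s$. For a member $\mathcal O$ of the family, put $\mathcal Y=\mathcal R\setminus\mathcal O$, and let $V$ be the set of data violated by $z(\mathcal Y)$.

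As in the sampling lemma [11], call $i\notin\mathcal O$ *pivotal* if $z(\mathcal Y\cup\{i\})\ne z(\mathcal Y\setminus\{i\})$. This event is independent of whether $i\in\mathcal R$. Pivotal data in $\mathcal R$ belong to every basis of $\mathcal Y$, so there are at most $p$ of them. The expected number of pivotal data is hence at most $ps$. Every datum of $V\setminus\mathcal O$ is pivotal.

By Markov's inequality, with probability at least $1/2$ we have both

$$|V\setminus\mathcal O|\le4ps\quad\text{and}\quad|\mathcal R\cap\mathcal O|\le 8k/s. \tag{3}$$

Since $|V|\ge k\ge|\mathcal O|-s$, the first inequality puts $\mathcal O$ within distance $(8p+1)s$ of $V$. Distinct members satisfying (3) therefore give distinct points $z(\mathcal Y)$. Each such point violates at most $8k/s$ data of $\mathcal R$, so Lemma 1 allows only $O((k/s)^p)$ of them. For some $\mathcal R$, at least half of the family satisfies (3). ■

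### 3.3. Halving

**Theorem 1** If $k\ge2$, the data can be divided into two parts, each with at least $k/2-\Delta(k)$ outliers, where

- (a) $\Delta(k)=O(k^{1-\alpha})$ for problems of degree $q$;
- (b) $\Delta(k)=O(k^{1/2-1/(2p+2)}\sqrt{\log k})$ for arbitrary convex inlier regions.

*Proof* We may assume that $k$ is large. Set data aside for as long as $h^*$ remains $k$; they can be returned to either part at the end. Every remaining datum lies in an outlier set of size $k$, so now $N\le k\binom{k+p}{p}$.

For an outlier set $\mathcal O$, write $u=|\mathcal O|-k$. It suffices to find signs $\chi_i$ with

$$\Bigl|\sum_{i\in\mathcal O}\chi_i\Bigr|\le u+2\Delta(k)\quad\text{for every }\mathcal O, \tag{4}$$

since each sign then occurs at least $k/2-\Delta(k)$ times in every outlier set. We use chaining in the manner of [19].

*Decomposition.* Call the powers of two $s\le k$ *scales*. For each scale choose a maximal family $\mathcal N_s$ as in Lemma 2. Every outlier set $\mathcal O$ with $u\le s$ is within distance $O(s)$ of some $\pi_s(\mathcal O)\in\mathcal N_s$.

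The *links* of scale $s$ are the vectors $\mathbf 1_{\mathcal O}-\mathbf 1_{\pi_{2s}(\mathcal O)}$ for $\mathcal O\in\mathcal N_s$. At the largest scale we use $\mathbf 1_{\mathcal O}$ instead. There are $O((k/s)^p)$ links of scale $s$, each of squared norm $O(s)$.

If $u\le k/2$, put $\rho_{\mathcal O}=\mathbf 1_{\mathcal O}-\mathbf 1_{\pi_s(\mathcal O)}$ for the least scale $s\ge u$. Otherwise put $\rho_{\mathcal O}=\mathbf 1_{\mathcal O}$. In both cases $\|\rho_{\mathcal O}\|_2^2=O(u+1)$, and $\mathbf 1_{\mathcal O}$ equals $\rho_{\mathcal O}$ plus at most one link of each scale.

*Partial colouring.* Let $n_0=k$ in case (a) and $n_0=k^{p/(p+1)}$ in case (b). Start from $x=0$. While $n>n_0$ coordinates are fractional, apply Property 2 to those coordinates as follows.

Put $\bar s=Ck/n^{1/p}$, with $C$ so large that there are at most $(n/256)(\bar s/s)^p$ links of scale $s$. Use the thresholds

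- $c=0$ for links of scale $s\ge\bar s$;
- $c^2=16(p+1)\ln(\bar s/s)$ for links of scale $s<\bar s$;
- $c^2=16(p+2)\ln|\mathcal O|$ for $\rho_{\mathcal O}$.

The first two classes each contribute at most $n/128$ to the sum in Property 2. By Lemma 1, the third contributes

$$\sum_{\mathcal O}|\mathcal O|^{-p-2}=O(1/k). \tag{5}$$

The hypothesis thus holds. Summing over scales, the round changes $\langle x,\mathbf 1_{\mathcal O}\rangle$ by $O(\sqrt{\bar s}+\sqrt{(u+1)\ln|\mathcal O|})$.

There are $O(\log k)$ rounds, and $n$ at least halves in each. When they finish,

$$|\langle x,\mathbf 1_{\mathcal O}\rangle|\le Ck^{1/2}n_0^{-1/(2p)}+C\log k\,\sqrt{(u+1)\ln|\mathcal O|}. \tag{6}$$

The first term has the claimed order. The second is at most $u/2+O(\log^3k)$ if $u\le k$, and at most $u/2$ if $u>k$.

*Final rounding.* In case (a), Property 3 rounds the remaining coordinates at cost $O(k^{1-\alpha})$.

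In case (b), round them independently and without bias. By Hoeffding's inequality and (5), with positive probability the cost is $O(\sqrt{n_0\ln|\mathcal O|})$ for all $\mathcal O$. This is $O(\sqrt{n_0\log k})$ if $u\le k$, and at most $u/2$ otherwise. Both cases give (4). ■

### 3.4. Accuracy of the heuristic

**Theorem 2** For $m\ge2$ and $k\ge1$, the relative error $1-h_m(\mathcal X)/k$ is $O(m^{-\alpha})$ for problems of degree $q$. It is $O(m^{-1/2-1/(2p+2)}\sqrt{\log m})$ for arbitrary convex inlier regions.

*Proof* We may assume that $m$ is large and $k>m$. Put $k_0=k$ and $k_{j+1}=\lfloor k_j/2-\Delta(k_j)\rfloor$, stopping at the first $J$ with $k_J\le m$.

Deleting a datum lowers $h^*$ by at most one. Theorem 1 therefore divides any set with $k_j$ outliers into two parts that can be trimmed to exactly $k_{j+1}$ outliers each. Hence

$$\frac{h_m(\mathcal X)}{k}\ge\frac{2^Jk_J}{k}=\prod_{j<J}\frac{2k_{j+1}}{k_j}\ge1-\sum_{j<J}\frac{2\Delta(k_j)+2}{k_j}.$$

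Since $k_j>2^{J-1-j}m$, the sum is $O(\Delta(m)/m)$. ■

## 4. Limits of additive heuristics

We now construct data whose violation count is almost constant over a box of parameters, while that of every small group fluctuates much more in relative terms.

### 4.1. A grid of hyperplanes

Let $L\ge2$ be an integer and $n=L^p$. Write $\theta=(y,\tau)\in\mathbb R^{p-1}\times\mathbb R$. For indices $i=(a,b)\in\{1,\dots,L\}^{p-1}\times\{1,\dots,L\}$ and vectors $x\in\mathbb R^n$, define

$$\ell_i(\theta)=\tau-a\cdot y-b,\qquad F_x=\sum_ix_i\,\mathbf 1[\ell_i>0].$$

Let $\mu$ be the uniform probability measure on $[0,1]^{p-1}\times[-pL,2pL]$. Each side of each hyperplane $\ell_i=0$ has measure at least $1/3$. We measure fluctuation by the seminorm

$$D(x)=\min_{v\in\mathbb R}\int|F_x-v|\,d\mu .$$

The next proof uses test functions in the style of Roth [21] and an overlap count in the style of Córdoba [7].

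**Lemma 3** We have $\|x\|_\infty\le CL\,D(x)$. Moreover, for every index set $S$ there are signs $\sigma_i$ such that, for all $x$,

$$\sum_{i\in S}\sigma_ix_i\le C\bigl(L\,D(x)\,\|x\|_2\bigr)^{1/2}\,|S|^{1/2-1/(4p)}. \tag{7}$$

*Proof* Function norms here use Lebesgue measure on $[0,1]^{p-1}\times\mathbb R$.

*Filtering.* Choose $\omega$ supported on $[0,p+1]$ and constant between consecutive integers, with $\int\omega=1$ and $\int t^j\omega(t)\,dt=0$ for $1\le j\le p$. These equations are solvable, because a polynomial of degree at most $p$ with zero mean on all $p+1$ unit intervals vanishes. Convolving in $\tau$, put

$$G_x=F_x-\omega*F_x=\sum_ix_i\,\kappa(\ell_i),\qquad\kappa(t)=\mathbf 1[t>0]-\int_{-\infty}^t\omega .$$

The function $\kappa$ is supported on $[0,p+1]$. The filter annihilates constants, and on the support of $G_x$ it uses only values of $F_x$ inside the box. Thus $\|G_x\|_1\le CL\,D(x)$.

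The Fourier transform of $G_x$ in $\tau$ is $\hat\kappa(\xi)\sum_af_a(\xi)e^{-\mathrm i\xi a\cdot y}$, where $f_a(\xi)=\sum_bx_{(a,b)}e^{-\mathrm i\xi b}$. Cover $[0,1]$ by whole periods in each coordinate of $y$. The integral over $y$ of the squared modulus is then at most

$$|\hat\kappa(\xi)|^2\,(1+2\pi/|\xi|)^{p-1}\sum_a|f_a(\xi)|^2 .$$

We have $\hat\kappa(\xi)=O(|\xi|^p)$ near zero and $\hat\kappa(\xi)=O(1/|\xi|)$ at infinity, so the factor before the sum is $O(1/(1+\xi^2))$. Parseval's identity on each period of $f_a$ gives $\|G_x\|_2\le C\|x\|_2$. By Hölder's inequality,

$$\|G_x\|_{4/3}\le\|G_x\|_1^{1/2}\|G_x\|_2^{1/2}\le C\bigl(L\,D(x)\,\|x\|_2\bigr)^{1/2}. \tag{8}$$

*Recovering coefficients.* Let $Q$ be the orthogonal polynomial of degree $p$ for the weight $1-t$ on $[0,1]$. Its zeros are interior, so we can normalise it by $Q(0)=1$. Put $\Phi(t)=(1-|t|)Q(|t|)$ on $[-1,1]$ and $\Phi=0$ elsewhere. Between any two consecutive integers, $\Phi$ is orthogonal to all polynomials of degree below $p$.

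Let $\psi_i=-\Phi'(\ell_i)$ and $v=\ell_i-\ell_j$. Then $v$ is an affine function of $y$ with integer coefficients, and

$$\int\kappa(\ell_j)\,\psi_i\,d\tau=\Phi(v)-\int\omega(t)\,\Phi(v+t)\,dt .$$

If $v$ is constant, the right side is 1 for $i=j$ and 0 otherwise. If $v$ is not constant, its density for uniform $y$ is a polynomial of degree at most $p-2$ between consecutive integers. Convolution with $\omega$ raises this degree by at most one, so both terms integrate to zero over $y$. Therefore

$$x_i=\int G_x\,\psi_i. \tag{9}$$

Since $\psi_i$ is bounded, the first claim follows.

*Choosing signs.* The function $\psi_i$ is supported on the slab $|\ell_i|\le1$. Write $i-j=(a',b')$. The slabs of $i$ and $j$ are disjoint over $[0,1]^{p-1}$ if $|b'|>(p-1)\|a'\|_\infty+2$, and otherwise meet in volume $O(1/(1+\|a'\|_\infty))$. For independent random signs, it follows that

$$\mathbb E\Bigl\|\sum_{i\in S}\sigma_i\psi_i\Bigr\|_4^4\le3\int\Bigl(\sum_{i\in S}\psi_i^2\Bigr)^2\le\sum_{i,j\in S}\frac{C}{1+\|i-j\|_\infty}=O(|S|^{2-1/p}).$$

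The last step holds because only $O(r^p)$ indices lie within distance $r\ge1$ of a given one. Fix signs achieving this bound. Then (7) follows from (8), (9) and Hölder's inequality. ■

### 4.2. Avoiding flat combinations

**Lemma 4** For every $\Lambda\ge1$ there is $\beta>0$ such that, for all large $L$, some index set $X$ with $|X|\ge n/3$ has the following property. Every $x$ supported on at most $\beta n$ elements of $X$ satisfies $D(x)\ge\Lambda n^{-\alpha}\|x\|_1$.

*Proof* Call a vector $x\in\mathbb R^n$ *flat* if it has at most $\beta n$ nonzero coordinates and $D(x)<\Lambda n^{-\alpha}\|x\|_1$. We show that every flat support contains a large set drawn from a small family. The counting uses fingerprints, as in the container method [3].

*Normalisation.* Let $x$ be flat, with sorted absolute values $x^*_1\ge x^*_2\ge\cdots$. Let $s$ be a rank $r$ maximising $r^{19/20}x_r^*$. Multiply $x$ by a scalar so that $x_s^*=1$ and at least $s/2$ coordinates are at least 1. Put $\gamma=(s/n)^{1/20}\le\beta^{1/20}$, which we can make as small as we wish. Then $x^*_r\le(s/r)^{19/20}$ for all $r$, so

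$$\|x\|_1\le20s/\gamma,\qquad L\,D(x)\le20\Lambda\,n^{-(p-1)/(2p)}\,s/\gamma. \tag{10}$$

Since $\|x\|_\infty\ge1$, Lemma 3 and (10) imply $s\ge n^{1/5}/(C\Lambda)$.

*Fingerprints.* At most $3s$ coordinates are at least $1/2$. Divide $[1/2,1)$ into $\lceil1/\gamma\rceil$ equal intervals. One of them, $[\lambda,\lambda')$, contains at most $3\gamma s$ coordinates, and $\lambda'-\lambda\ge\gamma/4$.

Let $E$ index those coordinates together with the $\lfloor\gamma s\rfloor$ largest in absolute value. Let $\bar x$ be zero outside $E$, and equal on $E$ to $x$ rounded towards zero to integers. Coordinates outside $E$ have absolute value at most $1/\gamma$, so

$$\|x-\bar x\|_2^2\le|E|+\|x\|_1/\gamma\le24s/\gamma^2. \tag{11}$$

The *fingerprint* of $x$ is $(\lambda,E,\bar x)$. We have $|E|\le4\gamma s$, $\|\bar x\|_1\le20s/\gamma$ and $n=s\gamma^{-20}$. For a given $s$ there are therefore at most $(2/\gamma)\exp(C\gamma s\ln(1/\gamma))$ fingerprints.

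Define $T(x)=\{i\notin E:x_i\ge\lambda\}$. This set lies in the support of $x$ and has at least $s/2-4\gamma s\ge s/3$ elements.

*Counting.* Fix $s$ and a fingerprint, and suppose the corresponding sets $T(x)$ shatter a set $S$ of size $d$. Then $S\cap E=\emptyset$. Take the signs of Lemma 3, and choose $x,x'$ so that $T(x)\cap S$ and $T(x')\cap S$ consist of the indices with positive and negative sign respectively. Then $\sum_{i\in S}\sigma_i(x_i-x_i')\ge\gamma d/4$.

Apply (7) to $x-x'$, using (10) and (11). This gives

$$\gamma d\le C\sqrt\Lambda\;\gamma^{-1}\,n^{-(p-1)/(4p)}\,s^{3/4}\,d^{1/2-1/(4p)} .$$

Since $p\ge2$, rearranging yields

$$(d/s)^{1/2+1/(4p)}\le C\sqrt\Lambda\;\gamma^{-2}(s/n)^{(p-1)/(4p)}\le C\sqrt{\Lambda\gamma}.$$

For small $\beta$ we conclude that $d\le Cs\sqrt{\Lambda\gamma}$. By Property 4, the number of sets $T(x)$ with a given $s$, over all fingerprints, is at most

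$$(2/\gamma)\exp\bigl(Cs\sqrt{\Lambda\gamma}\,\ln(1/\gamma)\bigr).$$

This is at most $2^{s/6}$ when $\beta$ is small and $n$ is large, because $2/\gamma\le 2n^{1/20}$ and $s\ge n^{1/5}/(C\Lambda)$.

*Selection.* Include each index in $X$ independently with probability $1/2$. The probability that $X$ contains any $T(x)$ is at most $\sum_s2^{s/6}2^{-s/3}$, summed over $s\ge n^{1/5}/(C\Lambda)$. This tends to zero, as does the probability that $|X|<n/3$. ■

### 4.3. The regression instance

**Theorem 3** For every $m\ge1$ there are linear regression instances with $p$ parameters, including an intercept, and arbitrarily large $h^*$, such that

$$h_m\le(1-c\,m^{-\alpha})\,h^* ,$$

where $c>0$. The same bound holds for the value of any cost partition whose weight vectors each involve at most $m$ data.

*Proof* By Property 3, every index set carries signs $\chi$ with $|F_\chi|\le C_0n^{1-\alpha}$ everywhere. Apply Lemma 4 with $\Lambda=6C_0+3$. Take the least sufficiently large $L$ with $\beta n\ge4m$ and $\Lambda n^{-\alpha}\le1/12$, so that $n=O(m)$. Let $X$ be the resulting set and $\chi$ its signs.

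Choose a point in every open cell of the arrangement of the hyperplanes $\ell_i=0$. Take $0<\delta<W$ such that $\delta<|\ell_i|<W$ at all these points. Give each $i=(a,b)\in X$ the inlier region

$$-W\le\chi_i\,\ell_i(\theta)\le-\delta .$$

This is a regression datum with regressor $(-a,1)$, response $b-\chi_i(W+\delta)/2$ and common threshold $\epsilon=(W-\delta)/2$.

Each chosen point violates exactly the data with $\chi_i\ell_i>0$. Any other point violates at least the data with $\chi_i\ell_i>0$ in an adjacent open cell. Hence, for all weights $w\ge0$ on $X$, $h^*(w)$ is the minimum over open cells of

$$\sum_iw_i\,\mathbf 1[\chi_i\ell_i>0]=F_{\chi w}+\text{constant}, \tag{12}$$

where $\chi w$ is the coordinatewise product.

Put $\mu_i=\mu(\chi_i\ell_i>0)\ge1/3$. For unit weights, (12) has mean $\sum_i\mu_i$ and varies by at most $2C_0n^{1-\alpha}$. Thus

$$h^*(X)\ge\sum_{i\in X}\mu_i-2C_0n^{1-\alpha}. \tag{13}$$

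For general $w$, the mean of (12) exceeds its minimum by at least $D(\chi w)$. If $w$ has at most $\beta n$ nonzero entries, Lemma 4 gives

$$h^*(w)\le\sum_iw_i\,(\mu_i-\Lambda n^{-\alpha}). \tag{14}$$

Every bracket is at least $1/4$. So (14) also holds for integer weights with more than $\beta n$ nonzero entries and $h^*(w)\le m$, since the right side then exceeds $\beta n/4\ge m$.

Now let $\mathcal X$ contain $t$ copies of each datum, so that $h^*(\mathcal X)=t\,h^*(X)$. Each group, or each vector of a cost partition, defines weights on $X$ by summing over copies. These weights satisfy (14), and their total at each index is at most $t$. Summing (14), and using (13) and $|X|\ge n/3$, bounds the heuristic by

$$t\sum_{i\in X}(\mu_i-\Lambda n^{-\alpha})\le t\bigl(h^*(X)-n^{1-\alpha}\bigr)\le(1-n^{-\alpha})\,h^*(\mathcal X).$$

The left side is positive, so $h^*(\mathcal X)$ grows without bound with $t$. As $n=O(m)$, the theorem follows. ■

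In particular, $\Delta(k)$ in Theorem 1(a) cannot be $o(k^{1-\alpha})$, or the proof of Theorem 2 would contradict Theorem 3.

## 5. Results for common problems

Table 1 specialises the theorems to the estimation tasks of [6]. The last column gives the search depth $m$ per group at which the best grouping has relative error at most $\eta$ on every instance.

| Problem | Parameters | Worst-case error of $h_m$ | Depth for error $\eta$ |
|---|---|---|---|
| Line fitting | 2 | $\Theta(m^{-3/4})$ | $\Theta(\eta^{-4/3})$ |
| Linear regression | $p\ge2$ | $\Theta(m^{-\alpha})$ | $\Theta(\eta^{-2p/(p+1)})$ |
| Triangulation | 3 | $O(m^{-2/3})$ | $O(\eta^{-3/2})$ |
| Homography fitting | 8 | $O(m^{-9/16})$ | $O(\eta^{-16/9})$ |

Table 1. Accuracy of additive heuristics. No entry depends on $N$.

## 6. Conclusions

The heuristic of [6] belongs to the first level of a hierarchy that converges to the true outlier count. For fixed $p\ge2$ and convex inlier regions of bounded degree, the worst-case rate is $m^{-1/2-1/(2p)}$. Linear regression attains this rate, and fractional cost partitions over subsets of $m$ data cannot beat it.

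Two questions remain open. For convex regions of unbounded complexity, our upper and lower exponents differ. Also, our construction uses the outlier sets themselves, so it does not yet accelerate the search. Finding equally accurate groups without first solving the instance would turn the bound into a practical heuristic.
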